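\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\size}{\operatorname{size}}
\newcommand{\len}{\|\Gamma\|}

\title{Exact Polynomial Time Response Time Analysis of Harmonic Periodic Tasks with Global Fixed Priorities on a Fixed Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On one processor, harmonic periods allow the \emph{worst-case response times} of a fixed priority task system to be computed in polynomial time. We prove the same for global preemptive fixed priority scheduling on any fixed number $m$ of identical processors. The tasks are strictly periodic, and their priority order, offsets and deadlines are arbitrary. The exponent of the running time is $O(m)$. For constrained deadlines with deadline monotonic or rate monotonic priorities, the exponent is independent of $m$. We also establish three limits, all for harmonic periods with offsets. If $m$ is part of the input and the priority order is arbitrary, schedulability is PSPACE-complete, and an exponent $o(m)$ would contradict the Exponential Time Hypothesis. Under global EDF it is PSPACE-hard on 13 processors. With fixed priorities and release jitter it is coNP-hard on two processors.
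\end{abstract}

\section{Introduction}
Control software in aircraft, vehicles and robots largely consists of tasks that are activated by a clock and must finish before a deadline. Their periods are often \emph{harmonic}, which means that of any two periods one divides the other. On a single processor this choice has a well understood benefit. Exact response time analysis (RTA) for fixed priorities is NP-hard in general, but takes polynomial time for harmonic periods.

Such software increasingly runs on a few identical cores. Under \emph{global} fixed priority scheduling, the $m$ processors execute the $m$ pending tasks of highest priority. The uniprocessor analysis does not carry over. A task is delayed only while all processors are occupied, so its response time depends on how the higher priority jobs overlap, and not just on their total work. The established exact method is to simulate the schedule, which can involve exponentially many jobs even for harmonic periods.

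We show that the benefit of harmonic periods nevertheless survives on every fixed number of processors.

\subsection{Related work}
On one processor, computing response times is NP-hard \cite{ER}, and so is deciding fixed priority schedulability \cite{EY}. Bonifaci et al.\ \cite{BMMW} gave polynomial tests for harmonic tasks with constrained deadlines, both for arbitrary fixed priorities and for Earliest Deadline First (EDF). Our starting point is the work of Nguyen, Grass and Jansen \cite{NGJ}. They sort the higher priority tasks by period, obtain the response time with one rounding per task, and admit release jitter under certain constraints. Deppert, Jansen and Klein \cite{DJK} gave an exact test for these constraints, and Deppert and Jansen \cite{DJ} computed response times in polynomial time for all jitters up to the period. All of these results concern one processor.

For global fixed priorities, the usual response time analyses provide upper bounds \cite{BC,GSYY}. Exact tests for periodic tasks simulate an interval after which the schedule is known to repeat \cite{CG,GGC}. Bonifaci et al.\ \cite{BCMM} proved that feasibility of synchronous periodic tasks on multiprocessors is coNP-hard for general periods. We know of no earlier polynomial exact test for harmonic tasks with arbitrary global fixed priorities, even for $m=2$ and without offsets.

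We use several standard tools and prove them in the form needed. Lemma~\ref{mono} is the predictability property of Ha and Liu \cite{HL}. Lemma~\ref{queue} concerns Lindley's queueing recursion \cite{Lin}. Lemma~\ref{horizon} combines the induction over priorities used in \cite{CG} with the monotonicity argument of Loynes \cite{Loy}. Storing equal pieces of a function only once is the principle of decision diagrams \cite{Bry} and of Gosper's simulation of cellular automata \cite{Gos}. Our contribution is to show that a multiprocessor schedule has few different pieces.

\subsection{This research}
Let $\len$ be the length of the binary encoding of a strictly periodic harmonic task set $\Gamma$. Our main result, Theorem~\ref{main}, computes all worst-case response times on $m$ processors in time $\len^{O(m)}$, for any priority order, offsets and deadlines.

The idea is to compare the schedule on a time interval with the schedule that would result if the interval began without pending work. Consider the task of highest priority whose pending work differs between the two. This task is necessarily active, and its identity changes at most $n$ times, where $n$ is the number of tasks. While it stays the same, counting the active tasks up to $k$ reduces to counting the other active tasks up to $k-1$. Since a response time depends only on the count up to $m$, the resulting recursion has depth $m$.

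For constrained deadlines with deadline monotonic or rate monotonic priorities, the same algorithm decides schedulability in polynomial time even when $m$ is part of the input (Theorem~\ref{dm}). For arbitrary priorities that problem is PSPACE-complete, and the order of the exponent in Theorem~\ref{main} is optimal under the Exponential Time Hypothesis (Theorem~\ref{hard}). Finally, two uniprocessor results do not extend to every fixed $m$ unless $\mathrm{P}=\mathrm{NP}$: the polynomial EDF test, once offsets are allowed (Theorem~\ref{edf}), and the polynomial treatment of release jitter (Theorem~\ref{jitter}).

\subsection{Organization}
Section~\ref{model} defines the model. Section~\ref{prelim} collects basic properties and states the main theorem, which is proved in Section~\ref{proof}. Section~\ref{many} treats an unbounded number of processors, and Section~\ref{other} treats EDF and jitter.

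\section{System model and background}\label{model}
The task set $\Gamma=\{\tau_1,\dots,\tau_n\}$ is indexed by decreasing priority. Task $\tau_i$ has the following integer parameters:
\begin{itemize}
\item a \emph{period} $T_i\ge1$ and an \emph{offset} $O_i\ge0$,
\item a worst-case \emph{execution time} $C_i\ge1$,
\item a \emph{relative deadline} $D_i\ge1$.
\end{itemize}
It releases a job at each of the times $O_i,\,O_i+T_i,\,O_i+2T_i,\dots$. The periods are harmonic, and $H$ denotes the largest. Deadlines may exceed periods. They are called \emph{constrained} if $D_i\le T_i$ for all $i$, and \emph{implicit} if $D_i=T_i$ for all $i$.

There are $m$ identical processors, and preemption and migration are free. The jobs of one task are executed one at a time in release order, and late jobs are completed. All events occur at integer times, so we divide time into \emph{slots} $[t,t+1)$. We write $[\mathcal E]$ for $1$ if the condition $\mathcal E$ holds and for $0$ otherwise.

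Let $a_i(t)$ be the work released by $\tau_i$ at time $t$. The \emph{backlog} $x_i(t)$ is the work of $\tau_i$ released before $t$ and not executed by $t$. The task is \emph{active} in slot $t$ if $x_i(t)+a_i(t)>0$. We define the \emph{occupancy} $y_p$ and the \emph{supply} $s_p$ by
\begin{equation}\label{occ}
y_p(t)=\min\bigl(m,\ \#\{i\le p:\tau_i\text{ is active in slot }t\}\bigr),
\qquad s_p(t)=[\,y_{p-1}(t)<m\,].
\end{equation}
Global fixed priority scheduling is then described by $x_p(0)=0$ and
\begin{equation}\label{rec}
x_p(t+1)=\max\bigl(0,\ x_p(t)+a_p(t)-s_p(t)\bigr).
\end{equation}
The \emph{service} $u_p(t)$ equals $s_p(t)$ if $\tau_p$ is active and $0$ otherwise.

The \emph{worst-case response time} $R_p$ is the supremum, over the jobs of $\tau_p$, of finishing time minus release time. It may be infinite. The task set is \emph{schedulable} if $R_p\le D_p$ for all $p$.

\section{Preliminary results}\label{prelim}
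The algorithm of \cite{NGJ} relies on the fact that the order among the higher priority tasks does not affect a response time. This fails for $m=2$. If four tasks with a common large period are released together, the execution times $(1,1,2,1)$ give $R_4=2$, whereas $(2,1,1,1)$ give $R_4=3$. What remains true is monotonicity.

\begin{lem}\label{mono}
Consider two solutions of \eqref{occ} and \eqref{rec} on the same interval. If the initial backlogs and the released work in the first are at least those in the second, then so are all later backlogs. This also holds if the tasks of a fixed set are counted as active in every slot of both solutions.
\end{lem}
\begin{proof}
Suppose the inequality holds at time $t$. Every task active in the second solution is then active in the first, so no supply is larger in the first. By \eqref{rec} the inequality holds at $t+1$.
\end{proof}

The finishing time of a job does not depend on later jobs of its own task. When these are deleted, it is the first time after the release at which the backlog is zero. Hence adding or lengthening jobs never makes a job finish earlier. In particular, $R_p$ remains the worst case when jobs may execute for less than $C_i$.

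Replacing $O_i$ by $O_i\bmod T_i$ only adds jobs. Conversely, the new release pattern, delayed by a large multiple of $H$, is contained in the old one. The replacement therefore preserves every $R_p$, and we assume $O_i<T_i$ from now on.

Fix $p$ and regard $a_p$ and $s_p$ as given. For an interval $I=[t_0,t_1)$ put
\[
\delta(I)=\sum_{t\in I}\bigl(a_p(t)-s_p(t)\bigr),\qquad
\mu(I)=\min_{t\in I}\bigl(\delta([t_0,t))+a_p(t)\bigr).
\]
Let $\beta(I)$ be the backlog at $t_1$ that \eqref{rec} produces from backlog $0$ at $t_0$.

\begin{lem}\label{queue}
Let $x_p(t_0)=b\ge0$.
\begin{enumerate}
\item[(a)] $x_p(t_1)=\max(b+\delta(I),\beta(I))$.
\item[(b)] Task $\tau_p$ is active throughout $I$ if and only if $b+\mu(I)>0$. If it is not, then $x_p(t_1)=\beta(I)$.
\item[(c)] If $I$ consists of $Y$ followed by $Z$, then $\delta(I)=\delta(Y)+\delta(Z)$ and
\[
\mu(I)=\min(\mu(Y),\delta(Y)+\mu(Z)),\qquad
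\beta(I)=\max(\beta(Y)+\delta(Z),\beta(Z)).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from \eqref{rec} by induction on the length of $I$. If $\tau_p$ is active throughout $[t_0,t)$, the truncation at $0$ has had no effect, so $x_p(t)=b+\delta([t_0,t))$. This gives the equivalence in (b). If $\tau_p$ is inactive in slot $t$, the solution started from $0$ also has backlog $0$ at $t$, and the two agree from then on. Part (c) follows from (a) and the definitions.
\end{proof}

It suffices to examine the schedule up to the time $L=2(n+1)H$.

\begin{lem}\label{horizon}
Let $\Delta_p=\delta([nH,(n+1)H))$. If $\Delta_p>0$, then $R_p=\infty$. Otherwise $R_p$ is the response time of a job that finishes by time $L$.
\end{lem}
\begin{proof}
The releases are $H$-periodic and $x_i(H)\ge x_i(0)$ for all $i$. By Lemma~\ref{mono}, $x_i(t+H)\ge x_i(t)$ for all $i$ and $t$.

We prove, together with the lemma, that the activity of $\tau_p$ is $H$-periodic from time $pH$ on. By induction on $p$, the supply $s_p$ is $H$-periodic from $(p-1)H$ on. Every interval of length $H$ in this range has $\delta=\Delta_p$.

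If $\Delta_p>0$, then $x_p(t+H)\ge x_p(t)+\Delta_p$ for $t\ge(p-1)H$. So $\tau_p$ is always active from $pH$ on. Its backlog is unbounded, and hence so are its response times.

Let $\Delta_p\le0$. The intervals $[(p-1)H,pH)$ and $[pH,(p+1)H)$ have the same value $\beta$. Lemma~\ref{queue}(a) gives $x_p(pH)\ge\beta$ and then $x_p((p+1)H)\le x_p(pH)$. Equality follows, so backlog and response times are $H$-periodic from $pH$ on. Thus $R_p$ is attained by a job released before $(n+1)H$. Suppose this job were unfinished at $L$. Then $\tau_p$ would use its whole supply in $[(n+1)H,L)$. This supply is at least $(n+1)HC_p/T_p$, which is all the work of $\tau_p$ released before $(n+1)H$, a contradiction.
\end{proof}

We can now state the main result.

\begin{Thm}\label{main}
Let $\Gamma$ be a set of strictly periodic tasks with harmonic periods and arbitrary offsets, deadlines and fixed priorities. Its exact worst-case response times under global preemptive scheduling on $m$ identical processors can be computed in time $\len^{O(m)}$. In particular, schedulability is decidable in polynomial time for every fixed $m$.
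\end{Thm}

\section{Proof of Theorem~\ref{main}}\label{proof}
The proof has three steps:
\begin{enumerate}
\item We divide time into nested blocks on which the releases take few different forms.
\item We show that the occupancies also take few different forms.
\item We compute these forms task by task and read off the response times.
\end{enumerate}

\subsection{Blocks}
Let $1=P_0<P_1<\dots<P_r=L$ be the distinct numbers among $1,T_1,\dots,T_n,L$. Each divides the next. We define a binary tree of intervals, called \emph{blocks}, with root $[0,L)$. A block of length $cP_h$ with $2\le c\le P_{h+1}/P_h$ is divided into a left part of length $\lceil c/2\rceil P_h$ and a right part of length $\lfloor c/2\rfloor P_h$. The leaves are the slots.

The subdivision of a block depends only on its length. A block starts at a multiple of every $P_h$ that does not exceed its length. The blocks of length $P_h$ are exactly the intervals $[cP_h,(c+1)P_h)$ in $[0,L)$. Consequently, shifting a block of length at most $P_h$ by a multiple of $P_h$ within $[0,L)$ gives another block.

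Let $\lambda$ be the number of different block lengths. Halving $c$ repeatedly produces only the values $\lfloor c/2^j\rfloor$ and $\lceil c/2^j\rceil$, so $\lambda=O(\log L)$. A slot lies in at most $\lambda$ blocks. An interval contains at most $2\lambda$ maximal blocks, because the parent of such a block contains a slot adjacent to the interval.

For a function $f$ on $[0,L)$, the \emph{word} of $f$ on a block is the sequence of its values there. Let $\size(f)$ be the number of different words of $f$ over all blocks. A \emph{pulse} is a function $t\mapsto v\cdot[\,t\equiv o\bmod P_h\,]$, where $v$ is a number or a vector.

\begin{lem}\label{pulse}
A sum of $E$ pulses has size at most $(E+1)\lambda$.
\end{lem}
\begin{proof}
Fix a length $\ell$. A pulse of period at most $\ell$ has the same word on all blocks of length $\ell$. If pulses of larger period occur in such a block, choose one of largest period as the \emph{leader} of the block. All blocks of length $\ell$ without a leader carry the same word.

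Let two blocks of length $\ell$ have the same leader, with period $P$. Shift the first by a multiple of $P$ so that the two occurrences of the leader coincide. The result is a block of length $\ell$ that meets the second block, and so equals it. Thus all pulses of period at most $P$ agree on the two blocks, and the others vanish on both. There are therefore at most $E+1$ words of length $\ell$.
\end{proof}

In particular, the release function $a=(a_1,\dots,a_n)$ has size at most $(n+1)\lambda$.

\subsection{The size of the occupancy}
The next theorem is the core of the paper. It uses nothing about the releases except their size.

\begin{Thm}\label{struct}
Let $g=\size(a)$. Then $\size(y_p)\le g\,(7ng)^m$ for every $p$.
\end{Thm}

Fix $p$ and consider only $\tau_1,\dots,\tau_p$. The induction needs a wider class of schedules. Let $A\subseteq\{1,\dots,p\}$. An \emph{$A$-run} on an interval $I\subseteq[0,L)$ is a solution of \eqref{occ} and \eqref{rec} for the tasks outside $A$, with arbitrary nonnegative integer backlogs at the start of $I$, in which the tasks of $A$ are counted as active in every slot. The run is \emph{clean} if its initial backlogs are zero. Its \emph{$k$-profile} is the function
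\[
t\mapsto\min\bigl(k,\ \#\{i\le p:\ i\notin A,\ \tau_i\text{ is active in slot }t\}\bigr).
\]
The number of processors stays $m$ whatever the value of $k$.

\begin{lem}\label{split}
Let $k\ge1$ and let $x$ be an $A$-run on $I$. Then $I$ can be divided into at most $n$ intervals followed by a possibly empty final interval, such that:
\begin{enumerate}
\item[(a)] on each of the former, the $k$-profile of $x$ is $1$ plus the $(k-1)$-profile of an $(A\cup\{q\})$-run, for some $q\notin A$;
\item[(b)] on the final interval, $x$ coincides with the clean $A$-run on $I$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x^\circ$ be the clean $A$-run on $I$. By Lemma~\ref{mono}, $x\ge x^\circ$. Let $q(t)$ be the smallest index $i\notin A$ with $x_i(t)>x_i^\circ(t)$, or $\infty$ if there is none.

The evolution of a task depends only on itself and on tasks of smaller index. So if the runs agree on all indices below some $q$ at time $t$, they do so at $t+1$. Hence $q(t)$ is nondecreasing. Divide $I$ into the intervals on which it is constant.

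Where $q(t)=\infty$, the runs coincide. Where $q(t)=q$ is finite, we have $x_q(t)>0$, so $\tau_q$ is active in every slot. Omitting the coordinate $q$ turns $x$ into an $(A\cup\{q\})$-run on this interval. Now (a) follows from $\min(k,1+z)=1+\min(k-1,z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{struct}]
Put $\varphi_k=g(7ng)^k$. Words of different lengths are different, so $\lambda\le g\le\varphi_k$. We prove the following by induction on $k$:
\begin{quote}
For every $A$, every interval $I$ and every $A$-run on $I$, the $k$-profile of the run has at most $\varphi_k$ different words on the blocks contained in $I$.
\end{quote}
The theorem is the case $A=\emptyset$, $k=m$ for the clean run on $[0,L)$.

For $k=0$ there is one word per length. Let $k\ge1$ and fix $A$. For a block $Z$, let $W(Z)$ be the set of words that the $k$-profile of the clean $A$-run on $Z$ has on the blocks contained in $Z$. This set depends only on the word of $a$ on $Z$.

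\emph{Step 1: an arbitrary run on a block.} Apply Lemma~\ref{split} to an $A$-run on a block $Z$, and consider the blocks contained in $Z$. Those inside the final interval carry words of $W(Z)$. Those inside any one of the other intervals carry at most $\varphi_{k-1}$ different words, by the induction hypothesis. All remaining blocks cross one of at most $n$ boundaries, so there are at most $n\lambda$ of them. Hence the run has at most
\[
n\varphi_{k-1}+n\lambda\ \le\ \eta:=2n\varphi_{k-1}
\]
words outside $W(Z)$.

\emph{Step 2: all clean runs together.} Let a block $X$ have left part $Y$ and right part $Z$. The clean run on $X$ restricts to the clean run on $Y$ and to some $A$-run on $Z$. By Step 1, and counting the word on $X$ itself,
\[
\bigl|W(X)\setminus(W(Y)\cup W(Z))\bigr|\le1+\eta .
\]
For a slot $X$ we have $|W(X)|=1$. Going through the $g$ words of $a$ by increasing length, we find that the union $W$ of all sets $W(X)$ has at most $g(1+\eta)$ elements.

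\emph{Step 3: an arbitrary interval.} Every block in $I$ lies in one of at most $2\lambda$ maximal blocks of $I$. By Step 1, each of these contributes at most $\eta$ words outside $W$. The total is at most
\[
g(1+\eta)+2\lambda\eta\ \le\ g+6ng\,\varphi_{k-1}\ \le\ \varphi_k. \qedhere
\]
\end{proof}

\subsection{Derivation of an algorithm}
The \emph{diagram} of $f$ has one node for each different word of $f$. A node of length $1$ stores a value. Every other node stores its length and points to the nodes of its two parts. The following operations take time polynomial in the numbers of nodes and the bit lengths involved.
\begin{itemize}
\item A representation of this kind with duplicate nodes is reduced to the diagram by merging equal nodes in order of increasing length.
\item The diagram of a pair $(f,f')$ is obtained by descending in both diagrams simultaneously and recording the pairs of nodes met. It has at most $\size(f)\size(f')$ nodes.
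\item The diagram of one pulse is built from the root, with each word identified by its length and the position of the first occurrence, if any.
\item For an integer valued function, the sum and the least prefix sum of every word are computed from the leaves upward. A sum over an interval is obtained from its maximal blocks.
\end{itemize}

\begin{lem}\label{step}
From the diagram of $y_{p-1}$ one can compute the diagrams of $y_p$ and $u_p$ in time polynomial in $\size(y_{p-1})$ and $\len$.
\end{lem}
\begin{proof}
Form the diagram of $(y_{p-1},a_p)$, and let $M$ be its number of nodes. A node $X$ determines $\delta(X)$, $\mu(X)$ and $\beta(X)$, which we compute by Lemma~\ref{queue}(c).

Describe a block by the \emph{state} $(X,b)$, where $X$ is its node and $b$ is the backlog of $\tau_p$ at its start. Whenever $b+\mu(X)>0$, replace $b$ by the symbol $\infty$, meaning that $\tau_p$ is active throughout. The state determines the words of $y_p$ and $u_p$ on the block. If $X$ has parts $Y$ and $Z$, Lemma~\ref{queue} gives the states of the two parts, subject to the same replacement:
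\[
\begin{array}{ll}
(Y,\infty),\ (Z,\infty) & \text{if } b=\infty,\\[2pt]
(Y,\infty),\ (Z,b+\delta(Y)) & \text{if } b<\infty \text{ and } b+\mu(Y)>0,\\[2pt]
(Y,b),\ (Z,\beta(Y)) & \text{if } b<\infty \text{ and } b+\mu(Y)\le0.
\end{array}
\]
Starting from the root with backlog $0$, generate each reachable state once.

Call a state \emph{basic} if it is the root state, has second component $\infty$, or is $(Z,\beta(Y))$ for a node with parts $Y,Z$. There are at most $2M+1$ basic states. Every state has at most one child that is not basic, and lengths decrease along a path. So at most $(2M+1)\lambda$ states are generated.

In a single slot, $\tau_p$ is active exactly if the second component is $\infty$. This determines $y_p$ and $u_p$ at the leaves, and merging equal nodes gives both diagrams. All backlogs and sums are bounded in absolute value by $LC_p$.
\end{proof}

\begin{lem}\label{read}
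From the diagrams of $y_{p-1}$ and $u_p$ one can compute $R_p$ in time polynomial in their sizes and $\len$.
\end{lem}
\begin{proof}
The number $\Delta_p$ is a sum over an interval. If it is positive, then $R_p=\infty$. Otherwise $1\le R_p\le L$ by Lemma~\ref{horizon}, and we use binary search.

Consider a candidate $D$. The job released at $O_p+cT_p$ has response time at most $D$ exactly if $\sum_{t'\le t}u_p(t')\ge(c+1)C_p$ for $t=O_p+cT_p+D-1$. Let
\[
w(t)=C_p\cdot[\,t\equiv O_p+D-1\bmod T_p\,],\qquad
\nu=\lfloor(O_p+D-1)/T_p\rfloor .
\]
The pulse $w$ occurs $\nu$ times before slot $O_p+D-1$. So all prefix sums of $u_p-w$ on $[0,L)$ are at least $-\nu C_p$ exactly if all jobs of $\tau_p$ released by $L-D$ have response time at most $D$. By Lemma~\ref{horizon} this is equivalent to $R_p\le D$. The least prefix sum is computed on the diagram of $(u_p,w)$.
\end{proof}

\subsubsection*{Algorithm}
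\textbf{Input}: $\Gamma$ and $m$. \quad \textbf{Output}: $R_1,\dots,R_n$.
\begin{enumerate}
\item Reduce the offsets modulo the periods and build the diagram of $y_0=0$.
\item For $p=1,\dots,n$, compute the diagrams of $y_p$ and $u_p$ by Lemma~\ref{step}, and then $R_p$ by Lemma~\ref{read}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
Iteration $p$ takes time polynomial in $\size(y_{p-1})$ and $\len$. By Lemma~\ref{pulse}, $g=O(n\log L)$. By Theorem~\ref{struct}, every occupancy has size $(n\log L)^{O(m)}=\len^{O(m)}$.
\end{proof}

\section{Systems with many processors}\label{many}
We now let $m$ be part of the input. The complexity then depends on the priority order.

\subsection{Deadline monotonic and rate monotonic priorities}
With constrained deadlines, ordering the tasks by deadline or by period ensures
\begin{equation}\label{cond}
D_i\le T_j\qquad\text{for all } i\le j.
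\end{equation}

\begin{Thm}\label{dm}
For strictly periodic harmonic tasks with arbitrary offsets that satisfy \eqref{cond}, the algorithm, stopped at the first $p$ with $R_p>D_p$, runs in time $\len^{O(1)}$ with an exponent independent of $m$.
\end{Thm}
\begin{proof}
It suffices to show $\size(y_p)=O(n^4\lambda)$ when $\tau_1,\dots,\tau_p$ meet all deadlines. Let $\Gamma_h$ consist of those among these tasks whose period is at most $P_h$, and let $\Gamma_{-1}=\emptyset$. By Lemma~\ref{mono}, every $\Gamma_h$ is schedulable. For $j\le p$, let $e_j^h(t)\in\{0,1\}$ indicate whether $\tau_j$ is active in the schedule of $\Gamma_h$, with $e_j^h=0$ if $\tau_j\notin\Gamma_h$. Put $S_j=D_1+\dots+D_j$. By \eqref{cond}, $S_j\le nT_j$.

We claim that $e_j^h(t)$ is determined by the releases of $\tau_1,\dots,\tau_j$ in $(t-S_j,t]$, taken relative to $t$, by a rule independent of $h$ and $t$. Indeed, $\tau_j$ can be active only if it has a release $t'\in(t-D_j,t]$. Its previous job is finished by $t'$. So its activity at $t$ is determined by $t'$ and by the activity of higher priority tasks in $[t',t)$. The claim follows by induction on $j$.

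Thus $e_j^h$ agrees from time $S_j$ on with a $P_h$-periodic function $\bar e_j^{\,h}$. Write
\[
e_j^r=(e_j^r-\bar e_j^{\,r})+\sum_{h=0}^{r}(\bar e_j^{\,h}-\bar e_j^{\,h-1}).
\]
The first term vanishes outside $[0,S_j)$. The $h$-th summand is $P_h$-periodic. By the claim, it vanishes outside the intervals $[O_i,O_i+S_j)$, taken modulo $P_h$, of the tasks with $T_i=P_h$. This makes at most $n+1$ intervals in total.

Each activity function changes its value at most twice per period of $\tau_j$, and hence $O(n)$ times on such an interval. Therefore $e_j^r(t)-e_j^r(t-1)$ agrees for $1\le t<L$ with a sum of $O(n^2)$ pulses. Here each change of the first term is a pulse of period $L$.

The increments of $\sum_{j\le p}e_j^r$ are thus a sum of $O(n^3)$ pulses. A word of this function is determined by its increments and its first value, which lies in $\{0,\dots,n\}$. Lemma~\ref{pulse} gives $O(n^4\lambda)$ words, and taking the minimum with $m$ does not increase their number.
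\end{proof}

\subsection{Arbitrary priorities}
We use two known facts. Truth of quantified Boolean formulas in conjunctive normal form is PSPACE-complete \cite{SM}. Under the Exponential Time Hypothesis (ETH), the existence of a $k$-clique in a graph with $N$ vertices cannot be decided in time $f(k)N^{o(k)}$ for any computable $f$ \cite{CHKX}.

\begin{Thm}\label{hard}
If $m$ is part of the input, global fixed priority schedulability of harmonic periodic tasks with offsets is PSPACE-complete. Under ETH it cannot be decided in time $f(m)\len^{o(m)}$ for any computable $f$. Both lower bounds hold for implicit deadlines and periods that are powers of two.
\end{Thm}
\begin{proof}
By Lemma~\ref{horizon}, simulating the slots up to $L$ decides schedulability in polynomial space. For the lower bounds we start from a sentence
\[
Q_kv_k\cdots Q_1v_1:\ \Phi,\qquad v_j\in\{0,\dots,N-1\},
\]
where $N\ge2$ is a power of two and $\Phi$ is a conjunction of clauses with literals $v_j\le c$ or $v_j\ge c$. For $N=2$ this covers quantified Boolean formulas. To express $k$-clique, pad the graph with isolated vertices and make all quantifiers existential. For all $j<j'$ and all equal or nonadjacent vertices $c,c'$, take the clause
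\[
v_j\le c-1\ \vee\ v_j\ge c+1\ \vee\ v_{j'}\le c'-1\ \vee\ v_{j'}\ge c'+1 .
\]
We construct, in time polynomial in $k$, $N$ and the length of $\Phi$, a task set that is schedulable on $m=3k+3$ processors exactly if the sentence is false. This proves both lower bounds.

\emph{Layout.} Expand the sentence into its evaluation tree. From the leaves upward, the levels are the literals, the clauses, the conjunction, and $Q_1,\dots,Q_k$. An inner node with $q$ children is true if at least $\theta$ of them are true, where $\theta\in\{1,q\}$. Let $B$ be the largest number of children.

Each node receives a time window. The window of a literal consists of a \emph{read slot} followed by a \emph{report slot}. The window of an inner node starts with that of its first child and contains the disjoint windows of all its children. After them it ends with a \emph{tail} of $2B+1$ slots, whose middle slot is the node's report slot. Slots that are neither read nor report slots are \emph{free}.

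To place the windows, divide time into frames whose length $F$ is a sufficiently large power of two. The base $N$ digits of the frame number modulo $N^k$ give the values $v_1,\dots,v_k$, with $v_1$ least significant. A frame contains, in order, the windows of all clauses, the tail of the conjunction, and $k$ places of $2B+1$ slots. The $j$-th place is the tail of a $Q_j$ node if $v_1=\dots=v_j=N-1$, and is free otherwise. The windows of $Q_j$ recur with period $N^jF$ and all other windows with period $F$. The last slot of a frame is free.

\emph{Tasks.} By decreasing priority we use the following tasks.
\begin{enumerate}
\item \emph{Blockers} with execution time $1$. There are $m-2k-1$ of them released in each report slot, and $m-\gamma$ in the read slot of a literal of group $\gamma$, as defined next. They have the period of the corresponding window.
\item Groups $1,\dots,2k$. Groups $2j-1$ and $2j$ each contain a \emph{value task} for every $c\in\{0,\dots,N-1\}$, with period $N^jF$ and offset $cN^{j-1}F$. Smaller values have higher priority in group $2j-1$, and larger values in group $2j$. Each occurrence of a literal in $\Phi$ has a task with execution time $1$, released in its read slots. For $v_j\le c$ it is placed in group $2j-1$, and for $v_j\ge c$ in group $2j$. It lies below the values that satisfy the literal and above the others.
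\item One task for each clause, for the conjunction, and for $Q_1,\dots,Q_k$, in this order. Each inner node thus has a job, released at the start of its window.
\item A \emph{probe} with period $N^kF$ and offset $0$.
\end{enumerate}

\emph{Schedule.} We shall choose the remaining execution times so that the following holds. A value task is active exactly while its variable has its value. The job of a node finishes within its window, and is active in its report slot exactly if the node is true. The job of an inner node is active in all slots of its window before the tail.

As long as this holds, the blockers run at once and the other processors are assigned as follows.
\begin{itemize}
\item In a free slot, $2k$ value tasks and at most $k+2$ inner nodes are active. They all run, and a processor is left for the probe.
\item In the read slot of a literal of group $\gamma$, the blockers and the value tasks of groups $1,\dots,\gamma-1$ occupy $m-1$ processors. The last one goes to the value task of group $\gamma$ if the literal is true, and to the literal otherwise.
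\item In a report slot, the blockers and the value tasks occupy $m-1$ processors. The last one goes to the reporting node if it is true, and otherwise to its parent. For the root, the probe takes the place of the parent.
\end{itemize}

Literals therefore behave as required. A value task loses the same known number $\nu$ of slots in every frame in which its variable has its value. We give it execution time $N^{j-1}(F-\nu)$. Since the last slot of a frame is free, it finishes exactly when the value changes.

For an inner node, let $\sigma$ be the number of free slots in its window before its report slot. This number is the same for all jobs of its task, and is computed by recursion over the levels. We choose the execution time
\[
C=\sigma+q-\theta+1 .
\]
Before its tail, the job is offered at most $\sigma-B+q<C$ slots, so it stays active. If $z$ children are true, it is offered $\sigma+q-z$ slots before its report slot. It is thus active there exactly if $z\ge\theta$. At most $B$ units then remain, so it finishes within its tail. Induction on time shows that the schedule is as described. In particular, every task other than the probe finishes each job within one period.

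Finally, let the execution time of the probe be one more than the number of free slots in $[0,N^kF)$. It meets its deadlines exactly if it is offered the report slot of the root, that is, if the sentence is false.
\end{proof}

\section{Systems with dynamic priorities or jitter}\label{other}
\subsection{Earliest Deadline First}
Global EDF executes the $m$ pending jobs with the earliest absolute deadlines. Lemma~\ref{split} used the fixed priority order to bound the number of changes of $q(t)$. This restriction is essential.

\begin{Thm}\label{edf}
Global EDF schedulability of periodic tasks with offsets is PSPACE-hard on 13 processors, even for constrained deadlines and periods that are powers of two.
\end{Thm}
\begin{proof}
We reduce from sentences
\[
Q_kb_k\cdots Q_1b_1:\ \sum_j b_jw_j=K,\qquad b_j\in\{0,1\},
\]
with positive integers $w_j$ and $0<K<S:=\sum_jw_j$. Their truth is PSPACE-hard. To see this, apply the standard reduction from 3-SAT to Subset Sum \cite{CLRS} to a quantified formula. The item of each positive literal inherits the quantifier of its variable, and all other items are quantified existentially and innermost.

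\emph{A program.} We first evaluate the sentence with registers. A register is created with an initial value, which is $0$ unless stated otherwise, and is later consumed by one of three operations:
\begin{itemize}
\item $\mathrm{move}(X;Y)$ adds the value of $X$ to $Y$;
\item $\mathrm{split}(X;Y,Z)$ adds half of it to each of $Y$ and $Z$;
\item $\mathrm{test}_\theta(X;Y,G)$ passes $4$ units to $Y$ if $X\ge4\theta$, and passes everything else to $G$.
\end{itemize}
The procedure $E_0(X,X',Y,G)$ creates $Y_1$ and performs
\[
\mathrm{test}_K(X;Y_1,G),\quad \mathrm{test}_{S-K}(X';Y_1,G),\quad \mathrm{test}_2(Y_1;Y,G).
\]
For $j\ge1$, the procedure $E_j(X,X',Y,G)$ has five parts:
\begin{enumerate}
\item \emph{Opening:} create $X_0,X'_0,Y_0,G_0,X_1,X'_1,Y_1,G_1$, where $X'_0$ and $X_1$ have initial value $2^{j+1}w_j$. Perform $\mathrm{split}(X;X_0,X_1)$ and $\mathrm{split}(X';X'_0,X'_1)$.
\item Call $E_{j-1}(X_0,X'_0,Y_0,G_0)$.
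\item \emph{Middle:} $\mathrm{move}(Y_0;Y_1)$ and $\mathrm{move}(G_0;G_1)$.
\item Call $E_{j-1}(X_1,X'_1,Y_1,G_1)$.
\item \emph{Closing:} $\mathrm{test}_\theta(Y_1;Y,G)$ and $\mathrm{move}(G_1;G)$, with $\theta=1$ if $Q_j=\exists$ and $\theta=2$ otherwise.
\end{enumerate}
We call $E_k$ on four \emph{outer} registers of value $0$. The call of $E_j$ that corresponds to the choices $b_k,\dots,b_{j+1}$ starts with
\[
X=2^{j+2}\sum_{i>j}b_iw_i,\qquad X'=2^{j+2}\sum_{i>j}(1-b_i)w_i .
\]
By induction on $j$, it adds $4$ to $Y$ if the remaining sentence is true, and $0$ otherwise. After every operation all values are multiples of $4$. They are at most the sum $M=2^{k+2}S$ of all initial values.

Order the existing registers by the time at which they will be consumed, with the outer $Y,G$ last. At the start of each call its arguments are the first four. Inspection of the procedures shows that every target is among the six registers that follow the one being consumed.

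\emph{Layout.} A register is represented by two jobs, its \emph{cells}. The operation that consumes it gives the cells one \emph{turn} each, one after the other. A turn consists of \emph{steps}, each with a target register, followed by two further slots. For move and split there is one step of length $M$; in a split the two cells have different targets. For $\mathrm{test}_\theta$ there are steps of lengths $2\theta-2$, $2$ and $M$, with targets $G$, $Y$ and $G$. A step of length zero is omitted.

Divide time into frames whose length $F$ is a power of two. A frame begins with two unused slots. It then has places for the openings of $E_k,\dots,E_1$, for $E_0$, and for the middle and closing of each of $E_1,\dots,E_k$, in this order. It ends with at least $M+6$ unused slots. A call of $E_j$ covers $2^j$ frames. Its opening, middle and closing lie in the first frame, the last frame of the first half, and the last frame. All steps start at even times, and $F$ has polynomial bit length.

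A cell is released at the start of the opening, or call of $E_0$, that creates it. It is due at the end of its turn. The outer cells are released at time $0$. Let $t_0$ be two slots after the end of the program. The four cells of the outer $Y$ and $G$ have their turn simultaneously from $t_0$ on, without steps. They are due at $t_0$, $t_0+2$, $t_0+M+2$ and $t_0+M+4$.

In any slot, list the released cells whose turn has not begun by deadline, at positions $1,2,\dots$. The target of a step occupies positions $d$ and $d+1$ with $1\le d\le12$. For this step we add $12-d$ blocker jobs, which must run throughout the step and are due at its end. We also add a task with $O=0$, $C=D=1$ and $T=2$. During the step, this leaves $d$ processors in even slots and $d+1$ in odd slots.

\emph{Schedule.} Consider the schedule that gives the remaining processors first to the cell whose turn it is, if unfinished, and then to the listed cells in order. The \emph{nominal service} of a cell is what it would receive before its turn if the cell whose turn it is were always finished. It is positive, since a cell is served in the two slots before its turn. Let the execution time of a cell be its nominal service plus half the initial value of its register.

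Suppose that the cell whose turn it is stays unfinished for $z$ slots of a step, with $z$ even. Compared with the nominal service, position $d$ loses the $z/2$ even slots and position $d+1$ the $z/2$ odd slots. No other cell is affected. Thus $z$ units pass to the target, equally divided between its cells. By induction, each cell enters its turn with remaining work equal to half the value of its register, which is even, and the steps perform the stated operations. Each cell with steps finishes within them.

Before its turn a cell receives at most its nominal service, so no finished job is ever scheduled. The blockers and the jobs of period $2$ are due before all pending cells, and the cells have distinct deadlines. Hence this is the EDF schedule, however ties are broken. If the sentence is true, the first cell of the outer $Y$ has two units left at its deadline $t_0$. If it is false, all deadlines are met and no work remains at time $2^kF$.

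\emph{Periodicity.} During the life of a cell created by $E_j$, the cells ahead of it belong to the arguments $X,X'$, to the same call, or to its subcalls. All steps in that time belong to the call or its subcalls. So corresponding cells and blockers have the same parameters in all calls of $E_j$, and form tasks of period $2^jF$ with constrained deadlines. The outer cells get period $2^kF$. There are $O(k)$ tasks. The nominal service that a waiting cell collects during a call of $E_j$ depends only on $j$ and on its position at the start, which is $O(k)$. All execution times can therefore be computed in polynomial time by recursion on $j$.
\end{proof}

\subsection{Release jitter}
With release jitter $J_i$, a job that arrives at $O_i+cT_i$ may be released up to $J_i$ time units later, and schedulability is required for all such delays. On two processors, the choice of the worst delays is already hard.

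\begin{Thm}\label{jitter}
Global fixed priority schedulability of periodic tasks with offsets and release jitter is coNP-hard on two processors, even if all periods are equal.
\end{Thm}
\begin{proof}
Take an instance $w_1,\dots,w_k$ of Partition with sum $2B$, scaled so that $B$ and all $w_j$ are even. All periods are $10B$. The two tasks of highest priority have execution time $B$ and offsets $0$ and $B+2$. Next come $k$ \emph{items} with execution times $w_j$, offset $0$ and jitter $B+2$. Last comes a probe with offset $0$, execution time $3$ and deadline $2B+2$. Only the items have jitter, and the other deadlines equal the period. The work of the first period ends by $5B+5$, so periods do not interact and only the probe can miss a deadline. It does so exactly if both processors execute higher priority jobs for more than $2B-1$ time units in $[0,2B+2)$.

If a partition exists, release its halves at $0$ and $B+2$. The probe is then blocked for $2B$ time units.

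Conversely, suppose the probe misses its deadline. Let $z_1,z_0,z_2$ be the item work executed in $[0,B)$, $[B,B+2)$ and $[B+2,2B+2)$. Then
\[
z_1,z_2\le B,\qquad z_1+z_0+z_2\le2B,\qquad z_1+z_0/2+z_2>2B-1 .
\]
Hence $z_0<2$ and $z_1>B-2$. At some instant in $[B,B+2)$ no item is pending. The items finished by then have total length between $z_1$ and $z_1+z_0$, and thus strictly between $B-2$ and $B+2$. This total is even, so it equals $B$.
\end{proof}

\section{Conclusions}
For strictly periodic harmonic tasks, exact fixed priority response time analysis takes polynomial time on every fixed number of processors, with arbitrary priorities, offsets and deadlines. The fixed point equation of the uniprocessor theory is replaced by a bound on the number of different pieces of the schedule. Under ETH the exponent cannot be sublinear in the number of processors, although it is constant for deadline monotonic and rate monotonic priorities with constrained deadlines.

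We have not evaluated the algorithm experimentally. Its running time is governed by the actual sizes of the diagrams, for which Theorem~\ref{struct} is only an upper bound. Our reductions use offsets, and we leave open whether the lower bounds also hold without them. The complexity of global EDF for harmonic periods on two processors is likewise not settled here.

\end{document}
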